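\documentclass[aps,prl,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Reflection Symmetric Scattering Ensembles:\\
A Short Proof of the Baranger--Mello Conductance Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the formulas of Baranger and Mello
for spinless transport through a cavity with two $N$-mode leads and up-down,
left-right or four-fold symmetry, with or without a magnetic field. As in
their work, the $S$-matrix is assumed to follow the invariant measure of its
symmetry class. The formulas give the mean and variance of the conductance for
every $N$, and its distribution for $N=1,2$. A counting argument reduces all
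of them to the $1\times1$ and $2\times2$ corners of a random symmetric unitary
matrix, and one classical fact about Gram matrices handles both corners.
\end{abstract}
\maketitle

A mirror symmetry changes the interference inside a chaotic cavity, and with
it the statistics of the conductance. Baranger and Mello \cite{BM} made this
quantitative by taking the scattering matrix $S$ to be uniformly distributed
over the matrices that the symmetry allows. They obtained the
weak-localization correction and the variance for any number $N$ of modes per
lead, and the whole distribution for $N=1,2$. The aim of this note is to prove
their formulas with as little machinery as possible.

The ensembles involved are built from Dyson's circular orthogonal ensemble
(COE) \cite{Dyson}, and Ref.~\cite{BM} relies on Refs.~\cite{BM94,JPB,GMMB}
for the averages. Two methods are in general use. {\it Invariant integration}
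\cite{invariant} obtains the variance from the average of a general product of
four matrix elements; the distributions then need a separate calculation. The
{\it eigenvalue method} computes the Jacobian of the polar decomposition of
$S$ \cite{BM94,JPB,Forrester}, and extracts moments from the recursion
relations of Selberg's integral \cite{SS}. The latter is the route taken in
the recent review \cite{FS}.

Several ingredients of the proof below are also known. The density of a corner
of a COE matrix is due to Friedman and Mello \cite{FM}. Gaussian arguments
like the one by which we derive it are used for corners of Haar matrices
\cite{Forrester} and in multivariate statistics \cite{stat}. The conductance
distribution with two channels in one lead is given in Ref.~\cite{KSS}, and
the reduction of the left-right problem to a single COE matrix in
Ref.~\cite{LR}. Sorting pairs of transmission probabilities by the channels
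they share is a standard device. Vallejos and Lewenkopf \cite{VL} combined it
with unitarity sum rules; for symmetric $S$ they found more unknowns than
equations, and worked to leading order in $1/N$.

In this paper we join these ingredients by two observations. (1)~When the size
of a COE matrix is fixed and the division of its channels between the leads is
varied, the second moment of the conductance contains just two constants, so
leads of width one and two determine it exactly. (2)~The trace and determinant
that describe a lead of width two have an elementary joint density, which
follows from a second use of the same Gram-matrix formula. One calculation
thus gives both the few-channel distributions and the variance for all $N$,
without a general fourth-moment formula, a polar Jacobian or Selberg's
integral. None of the transport results just cited is assumed.

\medskip
{\it Symmetry conditions on $S$---}
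A spinless particle moves in a potential $V(x,y)$ and a uniform perpendicular
field $B$. Two leads run along the $x$ axis, each with $N$ propagating modes.
In flux-normalized modes the scattering matrix is unitary, and
\begin{equation}
S=\begin{bmatrix} r&t'\\ t&r'\end{bmatrix},\qquad T=\tr tt^\dagger ,
\end{equation}
where $T$ is the conductance in units of $e^2/h$. The cavity has {\it up-down}
(UD) symmetry if $V$ is even in $y$, {\it left-right} (LR) symmetry if $V$ is
even in $x$, and {\it four-fold} (4F) symmetry if both hold.

Let $\vartheta$, $\vartheta_{\rm UD}$ and $\vartheta_{\rm LR}$ send $\psi$ to
$\psi^*(x,y)$, $\psi^*(x,-y)$ and $\psi^*(-x,y)$. These are commuting
involutions. The kinetic energy $[(p_x-eBy/c)^2+p_y^2]/2m$ commutes with the
last two, and also with $\vartheta$ if $B=0$. Each one that is a symmetry
turns a state with incoming and outgoing amplitudes $(a,Sa)$ into a state with
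amplitudes $(MS^*a^*,Ma^*)$, where $M$ records its action on the modes. Hence
$SMS^*=M$, that is,
\begin{equation}\label{sym}
SM=MS^\tp .
\end{equation}

For $B=0$, real transverse modes give $M=1,\Pi,\Sigma$ for
$\vartheta,\vartheta_{\rm UD},\vartheta_{\rm LR}$. Here $\Pi$ is the diagonal
matrix of mode parities and
$\Sigma=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ exchanges
the leads. The parities alternate, so a lead has $N_e=\lceil N/2\rceil$ even
modes and $N_o=\lfloor N/2\rfloor$ odd ones. For $B\ne0$, define the outgoing
modes as the images of the incoming ones. This gives $M=1$ for
$\vartheta_{\rm UD}$ and $M=\Sigma$ for $\vartheta_{\rm LR}$. For 4F the two
definitions agree if the incoming modes on the right are the images under
$\vartheta_{\rm UD}\vartheta_{\rm LR}$ of those on the left. These choices of
basis do not affect $T$. Table~\ref{classes} lists the matrices $M$.

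\begin{table}[ht]
\caption{The six cases: the matrices $M$ in Eq.~(\ref{sym}), the independent
COE blocks, and the resulting form of $T$. A prime on $X$ or $Y$ denotes an
independent copy, and $X_0=Y_0=0$.}
\label{classes}
\begin{ruledtabular}
\begin{tabular}{lccc}
 & $M$ & blocks & $T$\\ \hline
UD, $B=0$    & $1,\Pi$        & $S_e,\ S_o$           & $X_{N_e}+X'_{N_o}$\\
UD, $B\ne0$  & $1$            & $S$                   & $X_N$\\
LR, $B=0$    & $1,\Sigma$     & $S_+,\ S_-$           & $Y_N$\\
LR, $B\ne0$  & $\Sigma$       & $\Sigma S$            & $N-X_N$\\
4F, $B=0$    & $1,\Pi,\Sigma$ & $S_{e\pm},\ S_{o\pm}$ & $Y_{N_e}+Y'_{N_o}$\\
4F, $B\ne0$  & $1,\Sigma$     & $S_+,\ S_-$           & $Y_N$
\end{tabular}
\end{ruledtabular}
\end{table}

If $M=1$ occurs, then $S$ is symmetric and commutes with the other matrices
$M$. Commuting with $\Pi$ splits $S$ into even and odd parts $S_e,S_o$.
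Commuting with $\Sigma$ means that $r'=r$ and $t'=t$, and splits $S$ into
$S_\pm=r\pm t$. If only $\Sigma$ occurs, Eq.~(\ref{sym}) says that $\Sigma S$
is symmetric. In every case the blocks listed are arbitrary symmetric unitary
matrices.

\medskip
{\it Invariant ensembles---}
Every symmetric unitary matrix has the form $QQ^\tp$ with $Q$ unitary: take
for $Q$ a square root that is a polynomial in the matrix. Therefore exactly
one probability measure on such $n\times n$ matrices is invariant under all
maps $S\mapsto QSQ^\tp$. It is COE($n$), the law of $UU^\tp$ for a
Haar-distributed unitary $U$.

The statistical hypothesis of Ref.~\cite{BM}, and the only one made here, is
that {\it the blocks in Table~\ref{classes} are independent COE matrices}. Let
$X_N$ be the transmission when $S$ is COE($2N$). Let $Y_N$ be the transmission
when $t=(S_+-S_-)/2$ with $S_\pm$ independent COE($N$) matrices. The last
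column of Table~\ref{classes} follows from two remarks. The transmissions of
the even and odd modes add. For LR with $B\ne0$, the matrix $t$ is a diagonal
block of $\Sigma S$, so unitarity gives $T=N-X_N$.

\medskip
{\it Statistics of the transmission---}
The result to be proved is the following \cite{BM}. {\it Under the above
hypothesis, the mean and variance of $T$ are given by Table~\ref{moments} for
every $N\ge1$, and its probability density $w(T)$ is given by
Table~\ref{densities} for $N=1,2$.}

\begin{table}[ht]
\caption{Weak-localization correction and variance. Sums run over $i=e,o$.}
\label{moments}
\renewcommand{\arraystretch}{1.4}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & $\av{T}-N/2$ & $\var T$\\ \hline
UD, $B=0$   & $-\sum_i N_i/(4N_i+2)$
            & $\sum_i N_i(N_i+1)^2/[(2N_i+1)^2(2N_i+3)]$\\
UD, $B\ne0$ & $-N/(4N+2)$ & $N(N+1)^2/[(2N+1)^2(2N+3)]$\\
LR, $B=0$   & $0$         & $N/(4N+4)$\\
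LR, $B\ne0$ & $N/(4N+2)$  & $N(N+1)^2/[(2N+1)^2(2N+3)]$\\
4F, $B=0$   & $0$         & $\sum_i N_i/(4N_i+4)$\\
4F, $B\ne0$ & $0$         & $N/(4N+4)$
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{table}[ht]
\caption{The density $w(T)$ on $0<T<N$. Here $(a)_+=\max(a,0)$,
$\kappa=\sqrt{T(2-T)}$, and
$K(\kappa)=\int_0^{\pi/2}(1-\kappa^2\sin^2\theta)^{-1/2}\,d\theta$.}
\label{densities}
\renewcommand{\arraystretch}{1.5}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & $N=1$ & $N=2$\\ \hline
UD, $B=0$   & $1/(2\sqrt T)$
            & $\pi/4$ for $T<1$;\quad $\frac12\arcsin\frac{2-T}{T}$ for $T>1$\\
UD, $B\ne0$ & $1/(2\sqrt T)$ & $\frac32\big[T-2\sqrt{(T-1)_+}\,\big]$\\
LR, $B=0$   & $1/[\pi\sqrt{T(1-T)}\,]$ & $\frac1\pi\ln\frac{1+\kappa}{|1-T|}$\\
LR, $B\ne0$ & $1/(2\sqrt{1-T})$ & $\frac32\big[2-T-2\sqrt{(1-T)_+}\,\big]$\\
4F, $B=0$   & $1/[\pi\sqrt{T(1-T)}\,]$ & $\frac{2}{\pi^2}K(\kappa)$\\
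4F, $B\ne0$ & $1/[\pi\sqrt{T(1-T)}\,]$ & $\frac1\pi\ln\frac{1+\kappa}{|1-T|}$
\end{tabular}
\end{ruledtabular}
\end{table}

For the proof it helps to allow unequal leads. From now on $S$ is COE($n$),
with $k\ge1$ channels on the left and $l=n-k\ge1$ on the right. Its
upper-left $k\times k$ corner is $r$, and its transmission is
\begin{equation}\label{g}
g_k=\sum_{a\le k<b}|S_{ab}|^2=k-\tr rr^\dagger .
\end{equation}
Thus $X_N$ is $g_N$ at $n=2N$.

\medskip
{\it Gram matrices---}
We use Wishart's classical formula \cite{Wishart}: for real $p\times n$
matrices $F$ with $n\ge p$, the map $F\mapsto W=FF^\tp$ carries Lebesgue
measure to a multiple of $(\det W)^{(n-p-1)/2}\,dW$ on $W>0$. Its standard
proof is brief. For invertible $A$, the map $F\mapsto AF$ multiplies $dF$ by
$|\det A|^n$. The corresponding map $W\mapsto AWA^\tp$ multiplies $dW$ by
$|\det A|^{p+1}$, as one sees from diagonal and orthogonal $A$. So the image
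measure divided by $(\det W)^{n/2}$, and $dW$ divided by
$(\det W)^{(p+1)/2}$, are both invariant under this transitive action. They
are therefore proportional \cite{unique}.

Now let $G$ be a complex $k\times n$ matrix with $n\ge2k$. Apply the formula
to the $2k$ rows of $\re G$ and $\im G$. Their Gram matrix $W$ corresponds,
linearly and bijectively, to the Hermitian matrix $H=GG^\dagger$ together with
the symmetric matrix $C=GG^\tp$:
\[
\Gamma\equiv\begin{bmatrix}H&C\\ C^*&H^*\end{bmatrix}=JWJ^\dagger ,\qquad
J=\begin{bmatrix}1&i\\ 1&-i\end{bmatrix}.
\]
Hence Lebesgue measure on $G$ is carried to a multiple of
\begin{equation}\label{gram}
(\det\Gamma)^{(n-2k-1)/2}\,dH\,dC\qquad\text{on }\Gamma>0 .
\end{equation}

Give $G$ the Gaussian weight $e^{-\tr H}$. The rows of $Z=H^{-1/2}G$ are
orthonormal, and the law of $Z$ is invariant under $Z\mapsto ZU$. So $Z$ is
distributed as the first $k$ rows of a Haar unitary, and we may take
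$r=ZZ^\tp=H^{-1/2}C(H^{-1/2})^\tp$. Multiplying $\Gamma$ on both sides by
$H^{-1/2}\oplus(H^{-1/2})^*$ turns it into
$\left[\begin{smallmatrix}1&r\\ r^\dagger&1\end{smallmatrix}\right]$. Thus
$\det\Gamma=(\det H)^2\det(1-rr^\dagger)$, and $\Gamma>0$ means $H>0$ and
$rr^\dagger<1$. For fixed $H$ the map $C\mapsto r$ is linear, so its Jacobian
depends on $H$ alone. The joint density of $H$ and $r$ therefore factorizes,
and the symmetric matrix $r$ has density
\begin{equation}\label{corner}
P(r)\propto\det(1-rr^\dagger)^{(n-2k-1)/2}\qquad\text{on }rr^\dagger<1 .
\end{equation}

\medskip
{\it One and two channels---}
For $k=1$ and $n\ge2$, the corner $r$ is a point of the unit disk. By
Eq.~(\ref{corner}), $g_1=1-|r|^2$ has density proportional to
$g_1^{(n-3)/2}$ on $(0,1)$. Hence
\begin{equation}\label{one}
\av{g_1}=\frac{n-1}{n+1},\qquad \av{g_1^2}=\frac{n-1}{n+3},
\end{equation}
and for $n=2$ the amplitude $|S_{12}|=\sqrt{g_1}$ is {\it uniform} on $(0,1)$.

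For $k=2$ and $n\ge4$, write the corner in terms of a row vector
$z\in\mathbb C^3$:
\[
r=\begin{bmatrix}z_1+iz_2&iz_3\\ iz_3&z_1-iz_2\end{bmatrix},\qquad
h=zz^\dagger=\tfrac12\tr rr^\dagger,\qquad c=zz^\tp=\det r .
\]
Apply Eq.~(\ref{gram}) again, now to the $1\times3$ matrix $z$. {\it The
exponent is zero.} Lebesgue measure on $r$ therefore becomes flat in $(h,c)$
on $|c|<h$, and hence flat in $(h,|c|^2)$. It is then also flat in the
affinely related variables
\[
g_2=2-2h,\qquad D=\det(1-rr^\dagger)=1-2h+|c|^2 .
\]
The conditions $0<|c|<h$ read $g_2<2$ and $g_2-1<D<g_2^2/4$, while
$rr^\dagger<1$ reads $g_2>0$ and $D>0$. Insert the weight $D^{(n-5)/2}$ from
Eq.~(\ref{corner}) and put $\xi=\sqrt D$. The joint density is
\begin{equation}\label{two}
P(g_2,\xi)\propto\xi^{\,n-4}\qquad\text{on }0<\xi<1,\quad 2\xi<g_2<1+\xi^2 .
\end{equation}
Integrating over $g_2$ first, we find that $\av{g_2^2}$ is the ratio of
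\[
\int_0^1\xi^{n-4}\,\frac{(1+\xi^2)^3-8\xi^3}{3}\,d\xi
=\frac{8(n^2-3)}{n(n^2-1)(n^2-9)}
\]
to $\int_0^1\xi^{n-4}(1-\xi)^2\,d\xi=2/[(n-1)(n-2)(n-3)]$. That is,
\begin{equation}\label{twomoment}
\av{g_2^2}=\frac{4(n-2)(n^2-3)}{n(n+1)(n+3)} .
\end{equation}

\medskip
{\it Any number of channels---}
No further matrix integral is needed. The probabilities $\sigma_{ab}=|S_{ab}|^2$
satisfy $\sigma_{ab}=\sigma_{ba}$, and their joint law is unchanged when the
$n$ channels are permuted. The sum (\ref{g}) has $kl$ terms. Each term shares
one channel with $(k-1)+(l-1)=n-2$ others, and no channel with the remaining
$(k-1)(l-1)$. Therefore
\begin{equation}\label{count}
\av{g_k}=kl\,\av{\sigma_{12}},\qquad
\av{g_k^2}=kl\,\big[\alpha+(k-1)(l-1)\gamma\big],
\end{equation}
where $\alpha=\av{\sigma_{12}^2}+(n-2)\av{\sigma_{12}\sigma_{13}}$ and
$\gamma=\av{\sigma_{12}\sigma_{34}}$ {\it do not depend on $k$}. Comparison
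with Eq.~(\ref{one}) at $k=1$, and then with Eq.~(\ref{twomoment}) at $k=2$,
gives
\[
\av{\sigma_{12}}=\frac1{n+1},\qquad \alpha=\frac1{n+3},\qquad
\gamma=\frac{n+2}{n(n+1)(n+3)} .
\]
For $n=2,3$ the averages involving absent channels have coefficient zero, so
Eq.~(\ref{count}) still holds with these values. Since
$(k-1)(l-1)=kl-(n-1)$,
\[
\frac{\var g_k}{kl}
=\big[\alpha-(n-1)\gamma\big]+kl\Big[\gamma-\frac1{(n+1)^2}\Big]
=\frac{2(n+1+kl)}{n(n+1)^2(n+3)} .
\]
At $k=l=N$ we obtain
\begin{equation}\label{X}
\av{X_N}=\frac{N^2}{2N+1}=\frac N2-\frac{N}{4N+2},\qquad
\var X_N=\frac{N(N+1)^2}{(2N+1)^2(2N+3)} .
\end{equation}

\medskip
{\it Coupled parity blocks---}
From $t=(S_+-S_-)/2$ we have
\begin{equation}\label{Ytrace}
Y_N=\frac N2-\frac12\re\tr S_+S_-^\dagger .
\end{equation}
For fixed $S_-=QQ^\tp$ the trace equals $\tr Q^\dagger S_+Q^*$, and
$Q^\dagger S_+Q^*$ is again COE($N$). So {\it $S_-$ may be frozen at any
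symmetric unitary matrix} without changing the law of $Y_N$ (compare
Ref.~\cite{LR}).

Take $S_-=1$ and write $S$ for $S_+$. Then $Y_N=N/2-\frac12\sum_a\re S_{aa}$.
The maps $S\mapsto QSQ^\tp$ with $Q$ diagonal rotate the phases of the
$S_{aa}$ independently. The terms $\re S_{aa}$ thus have mean zero, are
uncorrelated, and have variance $\frac12\av{|S_{11}|^2}=1/(N+1)$. The last
equality is Eq.~(\ref{one}) for $N\ge2$ and is trivial for $N=1$. Hence
\begin{equation}\label{Y}
\av{Y_N}=\frac N2,\qquad \var Y_N=\frac{N}{4N+4} .
\end{equation}
Equations (\ref{X}) and (\ref{Y}), inserted in Table~\ref{classes}, prove
Table~\ref{moments}.

\medskip
{\it Distributions---}
Let $u,v$ be uniform on $(0,1)$ and let $\phi,\chi$ be uniform angles, all
independent. Equalities between random variables below are equalities in law.
Since $(N_e,N_o)=(1,0)$ for $N=1$ and $(1,1)$ for $N=2$,
Table~\ref{classes} leaves the following cases.

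(a) We have $X_1=u^2$, and Eq.~(\ref{Ytrace}) gives $Y_1=(1-\cos\phi)/2$.
Their densities are $1/(2\sqrt T)$ and $1/[\pi\sqrt{T(1-T)}\,]$.

(b) For $X_2$, take $n=4$ in Eq.~(\ref{two}). The pair $(g_2,\xi)$ is then
uniform on a region of area $1/3$. Its section at $g_2=T$ is
$\sqrt{(T-1)_+}<\xi<T/2$, so
\[
w(T)=\tfrac32\big[T-2\sqrt{(T-1)_+}\,\big].
\]

(c) For $X_1+X_1'=u^2+v^2$, polar coordinates show that $w(T)$ is half the
angle of the arc $u^2+v^2=T$ inside the unit square. That angle is $\pi/2$ for
$T<1$. For $T>1$ it is $\pi/2-2\arccos T^{-1/2}=\arcsin[(2-T)/T]$.

(d) For $Y_2$, freeze $S_-$ at
$\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. Then
$Y_2=1-\re S_{12}=1-u\cos\phi$, because $|S_{12}|$ is uniform and the law of
$S$ is invariant under a global phase. This law is symmetric about $1$, and
for given $\phi$ the distance $|1-Y_2|$ is uniform on $(0,|\cos\phi|)$. Using
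$(1-T)^2=1-\kappa^2$,
\[
w(T)=\frac1\pi\int_0^{\arcsin\kappa}\frac{d\phi}{\cos\phi}
=\frac1\pi\ln\frac{1+\kappa}{|1-T|} .
\]

(e) The angles $\phi+\chi$ and $\phi-\chi$ are independent and uniform modulo
$2\pi$. So $Y_1+Y_1'=1-\frac12[\cos(\phi+\chi)+\cos(\phi-\chi)]
=1-\cos\phi\cos\chi$. For given $\phi$ the density is
$\pi^{-1}[\cos^2\phi-(1-T)^2]^{-1/2}$ where the bracket is positive.
Averaging over $\phi$ and substituting $\sin\phi=\kappa\sin\theta$,
\[
w(T)=\frac2{\pi^2}\int_0^{\arcsin\kappa}
\frac{d\phi}{\sqrt{\kappa^2-\sin^2\phi}}=\frac2{\pi^2}K(\kappa).
\]

Finally, the entries for LR with $B\ne0$ follow from (a) and (b) by
$T\mapsto N-T$. This proves Table~\ref{densities} and completes the proof.

\medskip
{\it Summary---}
For the invariant ensembles of the three reflection classes, with and without
a magnetic field, we have derived the mean and variance of $T$ for all $N$ and
its density for $N=1,2$. These are all the conductance formulas of
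Ref.~\cite{BM}. The Gram-matrix formula settles one and two channels, and
invariance under permutations and phases does the rest for wider leads. That a
particular chaotic billiard is described by these ensembles remains a physical
hypothesis, for which Ref.~\cite{BM} gives numerical evidence.

\end{document}
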